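# Sharp Lower Bounds for Fast Discounting as an Approximation to Equalizing Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wirsching and Fischer estimate $N$ multinomial probabilities from $c_0$ observations, subject to a lower threshold $m$, by equalizing one-sided posterior risks. They approximate this estimator by a fast discounting algorithm, configured by a table of two numbers for each count. We determine how good this approximation can be made in the worst case by any choice of table. The prior is uniform, $Nm\le 1/2$, and $M:=m(c_0+N)\ge2$.

As $N,M\to\infty$, the smallest attainable excess risk is $(\kappa_1+o(1))/\sqrt M$, where $\kappa_1\approx0.0273$ is a constant of weighted Chebyshev approximation. Hence the median adjustment of square-root discounting can be improved by a factor of about 3.6, and by no more. A choice among a fixed number $T$ of tables gains a factor of order $T^2$.

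For the logarithm of the complementary risk, the best approximation ratio is $(2+o(1))\log N$ as $N\to\infty$. One explicit table attains it. No fixed number of tables does better, even if the table is selected with knowledge of all counts.

## 1 Introduction

Suppose that $N$ mutually exclusive events have been observed with counts $c_1,\dots,c_N$ adding up to $c_0$. We wish to estimate their probabilities by a probability vector $\hat p$ whose entries are at least a prescribed threshold $m$. Wirsching and Fischer [11] take as the $i$-th risk the posterior probability that $\hat p_i$ is too small, and they minimize the largest risk. The solution, found by *equalizing risks*, places all entries above the threshold at a common posterior quantile level.

To avoid the numerical integrations that this requires, they propose *fast discounting*:

$$\hat p_i=\max\{m,\ \mu_i-\alpha\sigma_i\},$$

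where $\alpha$ makes the entries sum to one. The initial estimate $\mu_i$ and the discounting base $\sigma_i$ are obtained from the count $c_i$. Absolute, linear, and square-root discounting all have this form.

It is shown in [11] that square-root discounting equalizes risks asymptotically when $N$ is fixed and all relative frequencies have positive limits. To handle small counts, the initial estimates are then shifted by amounts stored in advance. These shifts may depend on a provisional discounting factor $\alpha^{(0)}$ from a first run. The version actually implemented uses the shifts for $\alpha^{(0)}=0$, which move posterior means to posterior medians.

We ask how far such adjustments can be carried. We allow arbitrary tables of initial estimates and discounting bases, and we take the worst case over all count vectors. Throughout, the prior is uniform, $Nm\le1/2$, and $M:=m(c_0+N)\ge2$. For a fixed number $T$ of tables we obtain the following.

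(i) As $N,M\to\infty$, the least excess risk attainable with $T$ tables assigned to $T$ intervals of $\alpha^{(0)}$ is $(\kappa_T+o(1))/\sqrt M$. The constant $\kappa_T$ is the error of a weighted approximation of a parabola by $T$ line segments. The order $T^{-2}M^{-1/2}$ cannot be improved by any other rule for selecting the table (Theorem 4).

(ii) As $N\to\infty$, every such procedure, whatever its selection rule, loses a factor $(2-o(1))\log N$ in the logarithm of the complementary risk (Theorem 9). A variant of square-root discounting matches this bound (Theorem 7).

(iii) If the factor lost in (ii) is at most a fixed power of $\log N$, then for some count vector the procedure returns $m$ for an event to which equalizing risks assigns at least $N^{1-o(1)}m$ (Theorem 9).

These are asymptotic worst-case statements. They do not conflict with the close agreement in the example of [11], where $M\approx6.6$ and $\alpha\approx0.05$. In particular, the count vectors behind (ii) and (iii) have optimal risk close to one.

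Dividing a budget at a common quantile level is classical in inventory theory; see Hadley and Whitin [5] and the account by Gerding et al. [4]. The computation of $\alpha$ is a quadratic knapsack problem, which Brucker [2] solved in linear time, so we are concerned only with accuracy. Approximations to individual beta quantiles and medians are given by Temme [10], Kerman [6], and Lyon [7]. Our problem differs from theirs in that all counts must be served by affine functions of one common parameter. We know of no earlier lower bound, or uniform upper bound, for it. The classical facts on beta distributions that we use are derived in two appendices.

## 2 Tables, Procedures, and Test Vectors

Put $B:=c_0+N$ and $b_i:=c_i+1$. From now on we call the $b_i$ *counts*, so a count vector consists of $N$ positive integers with sum $B$. We also multiply all probabilities by $B$. The threshold becomes $M$, and our standing assumptions read

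$$M\ge2,\qquad B\ge2NM. \tag{1}$$

All asymptotic statements are uniform in the parameters left free by (1).

An event with count $k$ has a rescaled posterior probability $X_k$, where $X_k/B$ is beta distributed with parameters $(k,B-k)$. Let $F_k$ be the distribution function of $X_k$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We write

$$Q_k(z):=F_k^{-1}(\Phi(z)),\qquad s_k:=\sqrt{\frac{k(B-k)}{B}},\qquad \gamma_k:=\frac{1-2k/B}{s_k}.$$

The variable $X_k$ has mean $k$ and variance less than $s_k^2$, and it increases stochastically with $k$. Moreover,

$$\tfrac12\min\{k,B-k\}\le s_k^2\le\min\{k,B-k\},\qquad -\frac1{\sqrt{B-k}}\le\gamma_k\le\frac1{\sqrt k}. \tag{2}$$

A vector $y$ is *admissible* if $y_i\ge M$ for all $i$ and $\sum y_i=B$. Its largest risk is $1-q(y)$, where

$$q(y):=\min_i F_{b_i}(y_i).$$

Let $q^*=\Phi(z^*)$ be the maximum of $q$ over admissible vectors. It is attained by the equalizing-risks estimate [11, Section 5]

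$$y_i^*=\max\{M,Q_{b_i}(z^*)\}, \tag{3}$$

and $z^*$ is determined by $\sum y_i^*=B$.

A *table* is a pair of real functions $(\mu,\sigma)$ on $\{1,\dots,B-1\}$ with $\sigma>0$. It may depend on $N,M,B$ in any way. Its output is

$$y_i=\max\{M,\ \mu(b_i)-\alpha\sigma(b_i)\}, \tag{4}$$

with the unique real $\alpha$ for which $\sum y_i=B$. The *provisional factor* $\alpha^{(0)}$ is the value of $\alpha$ for the table $(k,s_k)$. Up to a common scaling of the bases, this is the first run in [11, Section 7].

A *$T$-table procedure* consists of $T$ tables and an arbitrary rule that selects one of them for each count vector. It is a *two-pass procedure* if the real line is divided into at most $T$ intervals and the selection depends only on the interval containing $\alpha^{(0)}$. We measure a procedure by

$$\mathcal E:=\max_b\,\bigl(q^*-q(y)\bigr),\qquad \Lambda:=\max_b\,\frac{\log q(y)}{\log q^*}.$$

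Thus $\mathcal E$ is its worst excess risk, and $\Lambda$ is its approximation ratio on the logarithmic scale.

Our lower bounds use *test vectors*, which are count vectors with three kinds of events:

- *designated events*, with prescribed counts that are at least $M$ and add up to at most $NM/4$;
- one *balancing event*, whose count $h$ brings the total to $B$;
- the remaining $R$ events, called *fillers*, with counts in $\{1,\dots,\lceil M\rceil\}$.

The total count $S$ of the fillers may be any integer in $[R,R\lceil M\rceil]$. For $N\ge4$, (1) gives

$$R\ge N/2,\qquad R(M-1)\ge NM/4,\qquad B-h\le 7NM/4,\qquad h\ge NM/4.$$

Since every filler must receive at least $M$, each admissible vector satisfies

$$\sum_{i\text{ not a filler}}(b_i-y_i)\ \ge\ RM-S. \tag{5}$$

By choosing $S$ we therefore prescribe how much has to be discounted. By repeating a designated count many times we decide which events have to bear most of it.

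## 3 The Smallest Possible Excess Risk

In this section $N,M\to\infty$, with no restriction on their relative size. A count $k$ is *central* if $M/2\le k\le B-M/2$. In that case $s_k^2\ge M/4$. The following expansions are proved in Appendix A.

**Lemma 1** *As $s_k\to\infty$, we have*

$$F_k(k+s_ku)=\Phi(u)-\tfrac13\gamma_k(u^2-1)\varphi(u)+O(s_k^{-2}) \tag{6}$$

*uniformly in $u\in\mathbb R$, and*

$$Q_k(z)=k+s_k\left(z+\tfrac13\gamma_k(z^2-1)\right)+O(s_k^{-1}) \tag{7}$$

*uniformly for bounded $z$. For central $k$ and $M^{-2/3}\le\Phi(z)\le\Phi(1)$, we have uniformly*

$$Q_k(z)=k+s_k(z+o(1)). \tag{8}$$

Call a table *regular* if $|\mu(k)-k|+|\sigma(k)-s_k|$ is bounded independently of $k,N,M,B$. The provisional table is regular. Our lower bounds will not require the other tables to be so.

**Lemma 2** *Uniformly over count vectors with $q^*\ge M^{-2/3}$, we eventually have $b_i\le B-NM/2$ for all $i$. Furthermore, $z^*\le o(1)$, and every regular table has $\alpha=-z^*+o(1)$.*

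Proof: Admissibility gives $y_i\le B-(N-1)M$. If $b_i>B-NM/2$, then $b_i-y_i\ge NM/4$, and Chebyshev's inequality yields $q^*\le8/(NM)$, a contradiction.

Some index satisfies $M\le y_i^*\le b_i$. Its count is central, so $q^*\le F_{b_i}(b_i)=1/2+o(1)$ by (6). Hence $-\sqrt{2\log M}\le z^*\le o(1)$.

Fix $\delta\in(0,1)$. For $b_i\ge M/2$, regularity and (8) eventually give

$$\mu(b_i)+(z^*-\delta)\sigma(b_i)<Q_{b_i}(z^*)<\mu(b_i)+(z^*+\delta)\sigma(b_i).$$

For $b_i<M/2$ all three numbers are below $M$, the middle one by Chebyshev's inequality. Taking maxima with $M$ and summing, we obtain $|\alpha+z^*|\le\delta$ from (3) and (4). ∎

For the lower bound we compare the two counts

$$k:=\lceil M+M^{2/3}\rceil,\qquad k':=\lceil N^{1/4}M\rceil.$$

They satisfy $\gamma_k\sqrt M\to1$ and $\gamma_{k'}\sqrt M\to0$. Their standardized quantiles thus trace out a slightly curved arc, whereas a table can only produce a straight line. Given an arbitrary table, we describe this line by the affine function $G$ defined through

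$$\frac{\mu(k)-\alpha\sigma(k)-k}{s_k}=u+\frac{G(u)-1}{3\sqrt M},\qquad u=\frac{\mu(k')-\alpha\sigma(k')-k'}{s_{k'}}\qquad(\alpha\in\mathbb R). \tag{9}$$

The slope of the line is $\beta:=1+G'/(3\sqrt M)>0$.

**Lemma 3** *Fix $z<0$ and $\eta>0$. There are test vectors $b^+,b^-,b^0$, each with $z^*=z+o(1)$, with the following property. If a table has $q^*-q(y)\le\eta/\sqrt M$ on one of them, then the corresponding inequality holds:*

$$\begin{aligned}
b^+:&\quad G(z)-z^2\le 3\beta\eta/\varphi(z)+o(1+\beta),\\
b^-:&\quad G(z)-z^2\ge-3\eta/\varphi(z)-o(1+\beta),\\
b^0:&\quad |G(z)-z^2|\le3(1+\beta)\eta/\varphi(z)+o(1+\beta).
\end{aligned}$$

Proof: Designate $J$ events with count $k$ and $J'$ events with count $k'$, where $(J,J')$ equals

$$(\lfloor N^{3/4}\rfloor,1),\qquad(1,\lfloor N^{5/8}\rfloor),\qquad(\lfloor N^{3/4}\rfloor,\lfloor N^{5/8}\rfloor)$$

for $b^+,b^-,b^0$, respectively. Their total count is $o(NM)$. Each of $Js_k$ and $J's_{k'}$ is asymptotic to $N^{3/4}\sqrt M$ when its multiplicity is not $1$.

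To choose $S$, consider

$$\begin{aligned}\Delta(S)&:=B-RM-JQ_k(z)-J'Q_{k'}(z)-Q_h(z)\\&=S-RM+J(k-Q_k(z))+J'(k'-Q_{k'}(z))+(h-Q_h(z)).\end{aligned}$$

By (7), the last three terms are positive and add up to $O(N^{3/4}\sqrt M)$. Hence $\Delta(R)<0<\Delta(R\lceil M\rceil)$. Raising $S$ by one lowers $h$ by one. This changes $\Delta$ by $O(1)$, because $h-Q_h(z)=-zs_h+O(1)$ and $|s_h-s_{h-1}|\le1$. We may therefore choose $S$ with $0\le\Delta(S)=O(1)$.

The quantiles of the fillers are at most $Q_{\lceil M\rceil}(z)<M$. Thus

$$\sum_i\max\{M,Q_{b_i}(z)\}=B-\Delta(S).$$

Any fixed increase of $z$ raises this sum by at least a constant multiple of $\sqrt M$. It follows that $z\le z^*\le z+o(1)$.

For $n\in\{k,k',h\}$, write the output for count $n$ as $Q_n(z)+s_nw_n/\sqrt M$. The hypothesis gives $q(y)\ge\Phi(z)-\eta/\sqrt M$, so (7) yields

$$w_n\ge-\eta/\varphi(z)-o(1). \tag{10}$$

In particular, the outputs for $k$ and $k'$ exceed $M$, and so they are related by (9). Inserting (7), we find

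$$\tfrac13\bigl(G(z)-z^2\bigr)=w_k-\beta w_{k'}+o(1+\beta). \tag{11}$$

From (5) and (10) we also have

$$Js_kw_k+J's_{k'}w_{k'}\le\sqrt M\,\Delta(S)-s_hw_h\le O(\sqrt{NM}).$$

Divide by $N^{3/4}\sqrt M$ and use (10) again. For $b^+$ this gives $w_k\le o(1)$, and for $b^-$ it gives $w_{k'}\le o(1)$. For $b^0$ it gives $|w_k|,|w_{k'}|\le\eta/\varphi(z)+o(1)$. The three inequalities now follow from (10) and (11). ∎

For a function $g$ on $(-\infty,0]$, put

$$K(g):=\frac13\sup_{z\le0}\varphi(z)\,|g(z)-z^2|.$$

Let $\kappa_T$ be the infimum of $K(g)$ over all $g$ that are affine on each part of a partition of $(-\infty,0]$ into at most $T$ intervals. Continuity is not required.

**Theorem 4** *Fix $T$, and let $N,M\to\infty$ subject to (1).*

*(a) The infimum of $\mathcal E$ over two-pass procedures with $T$ tables is $(\kappa_T+o(1))/\sqrt M$. Moreover, $\kappa_T\le0.42/T^2$.*

*(b) Every $T$-table procedure satisfies $\mathcal E\ge(0.006-o(1))/(T^2\sqrt M)$.*

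Proof: We begin with an observation on (9). Suppose that $G=O(1+\beta)$ at two distinct fixed points. Then $|\beta-1|=O((1+\beta)/\sqrt M)$. Consequently $\beta\to1$, and the coefficients of $G$ are bounded.

*Lower bound in (a).* Suppose that $\mathcal E\le\eta/\sqrt M$ along a sequence of two-pass procedures. Pass to a subsequence along which the endpoints of the selection intervals converge in $[-\infty,\infty]$. After reflection, the limits divide $(-\infty,0]$ into at most $T$ nondegenerate intervals.

Let $z$ be an interior point of one of them. By Lemma 2, the vectors $b^+$ and $b^-$ for $z$ have $\alpha^{(0)}\to-z$. Both are therefore eventually treated with the table belonging to this interval. Applying Lemma 3 at two such points and using the observation, we may assume that $\beta\to1$ and that $G$ converges to an affine function $g$. Lemma 3 then gives $\varphi(z)|g(z)-z^2|\le3\eta$ at all interior points, and by continuity at the endpoints. Doing this for each interval proves $\kappa_T\le\eta$.

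*Upper bound in (a).* To an affine function $g(z)=g_0+g_1z$ we assign the regular table

$$\mu_g(n):=n+\frac{g_0-1}3\Bigl(1-\frac{2n}B\Bigr),\qquad \sigma_g(n):=s_n+\frac{g_1}3\Bigl(1-\frac{2n}B\Bigr). \tag{12}$$

Any nonpositive value of $\sigma_g(n)$ is replaced by $s_n$; eventually this affects no central count. For central $n$ and $|z|\le2\sqrt{\log M}$, (6) and Taylor's formula give

$$F_n\bigl(\mu_g(n)+z\sigma_g(n)\bigr)=\Phi(z)+\tfrac13\gamma_n\varphi(z)\bigl(g(z)-z^2\bigr)+o(M^{-1/2}). \tag{13}$$

Now fix a function $\tilde g$ with at most $T$ affine pieces, and extend its rightmost piece to the positive axis. We select the table (12) of the piece $g$ whose interval contains $-\alpha^{(0)}$.

If $q^*<M^{-2/3}$, the excess risk is $o(M^{-1/2})$. Otherwise put $z:=-\alpha$. By Lemma 2, $z=-\alpha^{(0)}+o(1)$ and $-2\sqrt{\log M}\le z\le o(1)$. The function $\varphi(z)(g(z)-z^2)$ is uniformly continuous, so

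$$\tfrac13\varphi(z)|g(z)-z^2|\le K(\tilde g)+o(1).$$

Since $\sum y_i=\sum y_i^*>NM$, some index $j$ has $y_j>M$ and $y_j\ge y_j^*$. For this index,

$$F_{b_j}\bigl(\mu_g(b_j)+z\sigma_g(b_j)\bigr)\ge q^*,$$

and regularity gives $b_j\ge M-O(\sqrt M)$.

Let $i$ attain the minimum $q(y)$, which we may assume to be less than $q^*$. Then

$$F_{b_i}\bigl(\mu_g(b_i)+z\sigma_g(b_i)\bigr)\le q(y).$$

Also $F_{b_i}(M)<q^*\le\Phi(1)$, so Chebyshev's inequality gives $b_i\ge M-O(\sqrt M)$.

By (2) and Lemma 2, both $\sqrt M\gamma_{b_i}$ and $\sqrt M\gamma_{b_j}$ lie in $[-o(1),1+o(1)]$. Subtracting the two instances of (13), we obtain

$$q^*-q(y)\le\bigl(K(\tilde g)+o(1)\bigr)/\sqrt M.$$

Since $K(\tilde g)$ can be arbitrarily close to $\kappa_T$, the upper bound follows.

To estimate $\kappa_T$, divide $(-\infty,0]$ into $T$ intervals on which $\sqrt\varphi$ has equal integrals. On each interval take the tangent to $z^2$ at the right endpoint $v$. Then

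$$\varphi(z)(z-v)^2\le\Bigl(\int_z^v\sqrt\varphi\Bigr)^2\le\frac{\sqrt{\pi/2}}{T^2},$$

and $\sqrt{\pi/2}/3<0.42$.

*Part (b).* Suppose again that $\mathcal E\le\eta/\sqrt M$ along a sequence. Take the vectors $b^0$ for $2T+1$ equally spaced points running from $-1.41$ to $-0.01$. Along a subsequence, the vectors for three fixed points $z_1<z_2<z_3$ receive the same table. By Lemma 3 and the observation, $\beta\to1$, and $|G(z)-z^2|\le6\eta/\varphi(1.41)+o(1)$ at these points.

Any affine function differs from $z^2$ at one of the three points by at least

$$\tfrac12(z_2-z_1)(z_3-z_2)\ge\tfrac12(0.7/T)^2.$$

Hence $\eta\ge0.49\,\varphi(1.41)/(12T^2)>0.006/T^2$. ∎

## 4 Adjusted Square-Root Discounting Revisited

The same proof evaluates individual tables.

**Corollary 5** *Let $N,M\to\infty$ subject to (1), and let $g$ be a fixed affine function. A regular table that differs from (12) by $O(1/s_n)$ at central counts $n$ has*

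$$\mathcal E=(K(g)+o(1))/\sqrt M.$$

*Among single tables with $\sigma(n)=s_n$ and arbitrary $\mu$, the best asymptotic constant is the minimum of $K(g)$ over constant functions $g$.*

Proof: The perturbation does not affect (13), so the upper bound is unchanged. In (9) we have $\beta\to1$ and $G\to g$, and Lemma 3 supplies the lower bound. If $\sigma(n)=s_n$, then $\beta=1$ and $G$ is constant. The limit function in the proof of Theorem 4(a) is then constant as well. ∎

By (7), using the posterior medians as initial estimates corresponds to $g=0$. This table is regular: for large $s_n$ use (7), and otherwise use $|Q_n(0)-n|\le s_n$. It is the adjustment of [11], applied to all counts; the implementation there omits it from $c_i=1000$ on.

The resulting constants are as follows, with decimals rounded.

| Initial estimates | Discounting bases | $g(z)$ | $\lim\sqrt M\,\mathcal E$ |
|---|---|---|---|
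| posterior means | square-root | $1$ | $0.1330$ |
| posterior medians | square-root | $0$ | $0.0978$ |
| best possible | square-root | $0.5569$ | $0.0741$ |
| best possible | best possible | $-0.20525-1.35163z$ | $0.0273$ |

The first two values are $\varphi(0)/3$ and $2\varphi(0)/(3e)$. In the third row, $g_0$ solves $g_0=2e^{-1-g_0/2}$, which balances the two extreme errors.

The coefficients in the last row are computed from the alternation condition. The function $e^{-z^2/2}(z^2-g(z))$ attains its largest modulus on $(-\infty,0]$, about $0.20525$, with signs $+,-,+$ at $z=0$, $z\approx-0.60$, and $z\approx-1.92$. This characterizes the optimum, since the difference between $g$ and a better affine function would have to change sign twice.

An asymptotically optimal single table is therefore, with coefficients rounded,

$$\mu(n)=n-0.402\Bigl(1-\frac{2n}B\Bigr),\qquad\sigma(n)=\sqrt{\frac{n(B-n)}B}-0.451\Bigl(1-\frac{2n}B\Bigr).$$

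It requires no numerical integration. Most of its gain over the median adjustment is unavailable unless the discounting bases are changed.

## 5 The Logarithmic Scale

In this section only $N$ has to tend to infinity, so $M\ge2$ may stay fixed. Write $\bar k:=B-k$. For $0<y\le k$ and $d:=k-y$, put

$$I_k(y):=k\log\frac ky+\bar k\log\frac{\bar k}{B-y}=\int_0^d\Bigl(\frac v{k-v}+\frac v{\bar k+v}\Bigr)dv,$$

and let $I_k(y):=0$ for $y>k$. Abbreviate $I=I_k(y)$. The integral is at least $d^2/(2k)$ and at least $d^2/(2(\bar k+d))$, and its first part equals $k\log(k/y)-d$. Hence, for $y\le k$,

$$d\le\sqrt{2Ik},\qquad d\le2I+\sqrt{2I\bar k},\qquad I\ge k\log\frac ky-k. \tag{14}$$

In the other direction,

$$I\le\frac{d^2}{2y}+\frac{d^2}{2\bar k},\qquad I\le k\log\frac ky,\qquad I\le\frac{d^2}k\Bigl(\frac12+\log\frac ky\Bigr)+\frac{d^2}{2\bar k}. \tag{15}$$

The last bound follows by writing the first part of the integral as $k\sum_{j\ge2}(d/k)^j/j$. The next lemma is proved in Appendix B.

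**Lemma 6** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $k,B,y$, such that*

$$I_k(y)\le-\log F_k(y)\le(1+\varepsilon)I_k(y)+C_\varepsilon.$$

*Moreover, $-\log q^*$ is bounded below by a positive absolute constant.*

**Theorem 7** *As $N\to\infty$ subject to (1), the table*

$$\mu(k)=k,\qquad\sigma(k)=\min\bigl\{\sqrt k,\ 2\sqrt{B-k}\bigr\}$$

*has $\Lambda\le(2+o(1))\log N$.*

Proof: Put $t:=-\log q^*$, so that $I_{b_i}(y_i^*)\le t$ for all $i$. By Lemma 6 it suffices to show

$$I_{b_i}(y_i)\le(2\log N+20)\,t\quad\text{for all }i. \tag{16}$$

Write $d_i:=(b_i-y_i)_+$ and $d_i^*:=(b_i-y_i^*)_+$. Since $\mu(k)=k$, we have $\alpha\ge0$ and

$$\sum d_i=\sum(M-b_i)_+\le\min\Bigl\{(N-1)M,\ \sum d_i^*\Bigr\}.$$

In particular $b_i/y_i\le N$. Call an event *heavy* if $b_i>4B/5$, which is when $\sigma(b_i)<\sqrt{b_i}$. There is at most one heavy event, and it has $y_i\ge3B/10$.

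*Case 1: there is no heavy event, or the heavy event has $B-b_i\ge2t$.* Then (14) gives $d_i^*\le\sqrt{2t}\,\sigma(b_i)$ for all $i$. Comparing sums yields $\alpha\le\sqrt{2t}$.

An event that is not heavy therefore has $d_i^2\le2tb_i$ and $b_i\le4(B-b_i)$. The third bound in (15) gives $I_{b_i}(y_i)\le(2\log N+5)t$. A heavy event has $d_i^2\le8t(B-b_i)$ and $y_i\ge B-b_i$. The first bound in (15) gives $I_{b_i}(y_i)\le8t$.

*Case 2: the heavy event $i$ has $B-b_i<2t$.* Every other count is below $2t$, so the second bound in (15) gives $I_{b_j}(y_j)\le2t\log N$ for $j\ne i$. By (14), $d_i^*\le4t$, whence $d_i\le\sum_jd_j^*\le6t$. Thus $I_{b_i}(y_i)\le b_id_i/y_i\le20t$. This proves (16). ∎

The lower bound compares counts on many scales. A table that keeps a smaller count above the threshold must have a value of $\sigma(k)/\sqrt k$ that grows by a fixed factor from that count to a larger one. We show that this cannot go on for long without discounting the largest counts far too much.

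Fix $\varepsilon\in(0,1/10)$ and $A\ge1$, and put

$$\lambda:=(\log N)^A,\qquad k_j:=\lceil N^{1-2\varepsilon}M\rceil\,\lceil\lambda^4\rceil^j,\qquad a_j:=(1+3\varepsilon)\sqrt{k_j}\qquad(0\le j\le L).$$

Here $L$ is maximal with $k_L\le N^{1-\varepsilon}M$. It has order $\log N/\log\log N$, so eventually $L\le\lambda$.

**Lemma 8** *For each pair $0\le j<i\le L$ there is a test vector $b^{(j,i)}$, containing all the counts $k_0,\dots,k_L$, such that*

$$-\log q^*\le(1+o(1))\,a_j^2/2. \tag{17}$$

*Suppose that a table has $\log q(y)/\log q^*\le\lambda^2$ on this vector, and write its output for count $k_l$ as $k_l-D_l\sqrt{k_l}$. Then, for large $N$ and uniformly in the pair,*

$$D_i\ge(1-o(1))a_j,\qquad-3\lambda^4a_j\le D_l\le2\lambda a_j\quad(0\le l\le L). \tag{18}$$

*The outputs for the counts $k_l$ with $l>j$ exceed $M$.*

Proof: Write $a:=a_j$ and $W:=NM/(\lambda^2\sqrt{k_L})$. Designate $J_l$ events with count $k_l$, where

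$$J_i:=\bigl\lceil W/\sqrt{k_i}\bigr\rceil,\qquad J_l:=\bigl\lceil W/(\lambda^3\sqrt{k_l})\bigr\rceil\quad(l\ne i).$$

All numbers being rounded are at least $N^\varepsilon/\lambda^5$, which tends to infinity. Hence the weights $\omega_l:=J_l\sqrt{k_l}$ satisfy

$$\omega_i\sim W,\qquad\omega_l\sim W/\lambda^3\ \ (l\ne i),\qquad\sum_{l\ne i}\omega_l=O(W/\lambda^2).$$

Both the total designated count and $\omega_ia$ are $O(NM/\lambda^2)$. We may therefore take $S:=\lceil RM-\omega_ia\rceil$.

For comparison, assign $M$ to each filler, $k_i-a\sqrt{k_i}$ to each event with count $k_i$, and its own count to every other designated event. This leaves at least $h$ for the balancing event. Since $a\sqrt{k_i}=o(k_i)$, the vector is admissible. The first bound in (15) gives $I\le1$ for the fillers and $I\le(1+o(1))a^2/2$ for count $k_i$. All other events have $I=0$. As $a\to\infty$, Lemma 6 yields (17).

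By (17), the hypothesis, and Lemma 6, every output of the table has $I\le\lambda^2a^2\le NM$. Now (14) gives $D_l\le2\lambda a$. It also bounds the discount of the balancing event by $4\lambda a\sqrt{NM}$. This is $o(aW)$, because $\sqrt{NM}/W\le\lambda^2N^{-\varepsilon/2}$. Inequality (5) thus becomes

$$\sum_l\omega_lD_l\ge(1-o(1))\,aW.$$

The terms with $l\ne i$ contribute at most $O(aW/\lambda)$, which proves the lower bound for $D_i$. Since the sum is positive, each term is at least $-2\lambda a\sum_l\omega_l\ge-3\lambda aW$. This gives $D_l\ge-3\lambda^4a$.

Finally, for $l>j$ we have $2\lambda a\le4\sqrt{k_l}/\lambda$. The output for $k_l$ is therefore at least $k_l(1-4/\lambda)>M$. ∎

**Theorem 9** *Fix $T$, and let $N\to\infty$ subject to (1).*

*(a) Every $T$-table procedure has $\Lambda\ge(2-o(1))\log N$.*

*(b) If a $T$-table procedure has $\Lambda\le(\log N)^{O(1)}$, then there are a count vector and an index $i$ with*

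$$y_i=M\qquad\text{and}\qquad y_i^*\ge N^{1-o(1)}M.$$

Proof: For both parts we may assume that $\Lambda\le\lambda^2$ for a fixed $A$. We claim that, for large $N$, the procedure returns $M$ for the count $k_j$ on some vector $b^{(j,i)}$. Suppose that it does not.

Colour each pair $j<i$ by the table selected for $b^{(j,i)}$. Let $\nu$ be the largest number of edges in an increasing path of one colour. Following Seidenberg's proof of the Erdős–Szekeres theorem [9], label each index by the $T$ lengths of the longest increasing paths, one for each colour, that end there. Two indices $j<i$ have different labels in the colour of $(j,i)$. Therefore

$$(\nu+1)^T\ge L+1. \tag{19}$$

Take a longest path of one colour, with table $(\mu,\sigma)$, and renumber its indices $0,\dots,\nu$. We still have $a_{n-1}\le a_n/\lambda^2$. Define

$$\delta_n(\alpha):=\frac{k_n-\mu(k_n)+\alpha\sigma(k_n)}{\sqrt{k_n}},$$

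an affine function with slope $v_n:=\sigma(k_n)/\sqrt{k_n}>0$. For $1\le n\le\nu$, let $\alpha_n$ be the discounting factor on $b^{(n-1,n)}$. On this vector the outputs for the counts $k_l$ with $l\ge n$ exceed $M$, so $D_l=\delta_l(\alpha_n)$ for these $l$.

Let $1\le n<\nu$. By (18),

$$\delta_{n+1}(\alpha_{n+1})\ge(1-o(1))a_n,\qquad\delta_{n+1}(\alpha_n)\le2\lambda a_{n-1}=o(a_n).$$

Hence

$$v_{n+1}(\alpha_{n+1}-\alpha_n)\ge(1+2\varepsilon)\sqrt{k_n}. \tag{20}$$

By our supposition, the output for $k_n$ on $b^{(n,n+1)}$ exceeds $M$, so $\delta_n(\alpha_{n+1})<\sqrt{k_n}$. By (18), $\delta_n(\alpha_n)\ge0$. Thus

$$v_n(\alpha_{n+1}-\alpha_n)<\sqrt{k_n}.$$

Together with (20), this gives $v_{n+1}\ge(1+2\varepsilon)v_n$, and so $v_\nu/v_2\ge(1+2\varepsilon)^{\nu-2}$.

On the other hand, (18) gives

$$v_\nu(\alpha_2-\alpha_1)\le2\lambda a_1+3\lambda^4a_0\le10\lambda^2\sqrt{k_1}.$$

Comparing this with (20) for $n=1$, we get $v_\nu/v_2\le10\lambda^2$. It follows that $\nu=O(\log\log N)$. This contradicts (19), and the claim is proved.

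Return to the original numbering, and take a vector $b^{(j,i)}$ on which the count $k_j$ receives $M$. By Lemma 6 and (14),

$$-\log q(y)\ge I_{k_j}(M)\ge k_j\bigl((1-2\varepsilon)\log N-1\bigr).$$

Dividing by (17), we obtain

$$\Lambda\ge\Bigl(\frac{2(1-2\varepsilon)}{(1+3\varepsilon)^2}-o(1)\Bigr)\log N.$$

Moreover, (17) eventually gives $-\log q^*\le k_j$. By Lemma 6 and the last inequality in (14), equalizing risks assigns to the same event at least

$$e^{-2}k_j\ge e^{-2}N^{1-2\varepsilon}M.$$

Since $\varepsilon$ is arbitrary, both assertions follow. ∎

The provisional table, that is, square-root discounting of the posterior means, already has the optimal order on this scale. Indeed, the bases in Theorem 7 satisfy $s_k\le\sigma(k)\le\sqrt5\,s_k$. With the bases $s_k$, the bounds in Case 1 of that proof are multiplied by at most five, and Case 2 is unchanged. Hence that table has $\Lambda\le(10+o(1))\log N$.

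## Appendix A

Formula (6) is the first Edgeworth expansion for uniform order statistics; compare Reiss [8, Chapter 4]. We include a derivation because its uniformity is essential.

Proof of Lemma 1: Write $p=k/B$, $s=s_k$, and $\gamma=\gamma_k$. The density of $(X_k-k)/s$ is proportional, on its support, to

$$f(u)=\Bigl(1+\frac{(1-p)u}s\Bigr)^{k-1}\Bigl(1-\frac{pu}s\Bigr)^{B-k-1}.$$

We have $k=s^2/(1-p)$ and $B-k=s^2/p$. For $|u|\le s^{1/3}$, expansion of the logarithms gives, uniformly in $p$,

$$\log f(u)=-\frac{u^2}2+\gamma\Bigl(\frac{u^3}3-u\Bigr)+O\Bigl(\frac{u^2+u^4}{s^2}\Bigr).$$

Since $|\gamma|\le1/s$, it follows in this range that

$$f(u)=e^{-u^2/2}\Bigl(1+\gamma\Bigl(\frac{u^3}3-u\Bigr)+O\Bigl(\frac{1+u^6}{s^2}\Bigr)\Bigr).$$

The function $\log f$ is concave and vanishes at zero. Outside this range we therefore have $f(u)\le\exp(-s^{1/3}|u|/4)$ for large $s$, and the tails contribute $O(s^{-2})$. The odd term integrates to zero, so $\int f=\sqrt{2\pi}+O(s^{-2})$. Now (6) follows from

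$$\int_{-\infty}^u\Bigl(\frac{v^3}3-v\Bigr)\varphi(v)\,dv=-\frac13(u^2-1)\varphi(u).$$

For (7), insert $u=z+\gamma(z^2-1)/3\pm Cs^{-2}$ in (6). With a sufficiently large constant $C$, the two values enclose $\Phi(z)$.

For (8), fix $\delta\in(0,1)$ and let $u=z\pm\delta$. Then $|u|=O(\sqrt{\log M})$ and $\varphi(u)=O((1+|u|)\Phi(u))$, so (6) gives

$$F_k(k+su)=(1+o(1))\Phi(u)+O(1/M).$$

By log-concavity of $\Phi$, the ratios $\Phi(z+\delta)/\Phi(z)$ and $\Phi(z)/\Phi(z-\delta)$ are bounded away from one for $z\le1$. Since $1/M=o(\Phi(z))$, the two values of $F_k$ eventually enclose $\Phi(z)$. ∎

## Appendix B

The following argument starts from the beta version of de Moivre's mean deviation identity; see Diaconis and Zabell [3].

Proof of Lemma 6: Put $H(y):=\mathbb E\bigl[(k-X_k)\mathbf 1_{\{X_k\le y\}}\bigr]$. Differentiation shows that $H(y)$ is a constant multiple of $y^k(B-y)^{B-k}$. Hence

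$$H(y)=H(k)e^{-I_k(y)}\qquad(0<y\le k).$$

The conditional mean $H(y)/F_k(y)$ decreases in $y$, so it is at least $H(k)/F_k(k)\ge H(k)$. This gives $F_k(y)\le e^{-I_k(y)}$.

For the converse we use the moment comparison that follows from Borell's lemma [1]: for each $\rho>1$ there is a constant $c_\rho$ such that $\|Y\|_\rho\le c_\rho\|Y\|_1$ for every real random variable $Y$ with a log-concave density. This applies to $Y=X_k-k$, for which $\|Y\|_1=2H(k)$. Hölder's inequality yields

$$H(y)\le2c_\rho H(k)\,F_k(y)^{1-1/\rho}.$$

With $\rho=1+1/\varepsilon$ we obtain the upper bound for $y\le k$. For $y>k$ both bounds follow by monotonicity.

Finally, $1-F_k(k)=F_{B-k}(B-k)\ge e^{-C_1}$. Every admissible vector has $y_i\le b_i$ for some $i$, and therefore $q^*\le1-e^{-C_1}$. ∎
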